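\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\done}{\hfill$\Box$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Combinatorial Multi-Bandit Problem with Local Contexts\\ and its Exact Regret Exponent for Non-Nested Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the regret of the Combinatorial Multi-Bandit Problem depends on who sees what. Each actor observes a subset of several independent context sources, its \emph{view}, and acts on this information alone. A manager, who sees all contexts and outputs after each episode, has to learn the actors' decision rules. The objective is any known bounded function, the context sets are finite but arbitrarily large, and the output spaces are arbitrary. From the views we compute an integer $D\ge1$ by a short recursion. For fixed views and a fixed number of actions, we give a rule with regret $T^{1-1/(2D)}$ up to logarithmic factors. We prove that this exponent is optimal if no view is strictly contained in another and the number of actions is a large enough constant. Under these two conditions, square-root regret is possible exactly when the sources are distributed hierarchically, and the exponents that occur are precisely $1/2,3/4,5/6,7/8,\ldots$
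\end{abstract}

\section{Introduction}

An energy management unit coordinates consumers whose loads contribute to a common target. Jacobs, Schmidt, Nicolas and Sch\"ulke~\cite{jacobs} model this task as the \emph{Combinatorial Multi-Bandit Problem}. Every actor applies one action, its output is observed individually, and a known function turns the outputs into a reward. The model is unusual in that it assumes no structure for the output spaces or for the objective. Its authors ask for matching regret bounds, and they name the contextual version as a natural generalization.

Contexts raise a question that has no counterpart for a single bandit, because different actors know different things. A household controller may see the state of its own appliances, the voltage on its feeder and the price set by its retailer. The management unit can distribute decision rules in the morning and collect all measurements at night. During the day, each controller is on its own. The rules must fit together, although they depend on different, overlapping parts of the context, and although most contexts have never occurred before.

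How fast can such rules be learned when nothing is assumed about the objective? We show that the way in which the views overlap is decisive.

\paragraph{Our contribution}

Section~\ref{sec:definition} defines the problem and assigns to every family of views an integer $D\ge 1$, its \emph{overlap index}. Let $R^*(T)$ be the minimax regret over all bounded objectives, finite context sets and output spaces. The sources are independent, and the views and the number $k$ of actions are fixed. If no view is strictly contained in another and $k$ is at least a constant depending on the views, we prove that
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\frac{\log R^*(T)}{\log T}=1-\frac1{2D}\ .
\end{equation}
The condition on the views holds whenever each actor has one private source.

The lower bound, in Section~\ref{sec:lowerbound}, shows that actors with overlapping views can jointly operate a large memory. The upper bound, in Section~\ref{sec:upper}, holds for all views and all $k$. It rests on an optimization module that reads the objective only on a sparse set of recombined samples. Section~\ref{sec:examples} evaluates $D$ for several networks. Our results are statistical: the constants depend on the views and on $k$, and we make no claim of computational efficiency.

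\paragraph{Related work}

Chen et al.~\cite{chen} treat combinatorial bandits with general monotone rewards of independent outcomes. For a single decision maker facing independent inputs, the bounds in~\cite{guo,agarwal,harada} depend on support sizes, monotonicity or the complexity of level sets. Pla et al.~\cite{pla} obtain bounds that are free of the number of contexts, for one agent who sees the whole context.

With known distributions, our problem is a static team problem in the sense of Radner~\cite{radner}. Learning in teams has been studied for linear-quadratic models~\cite{kjellqvist}. It has also been studied for finite sequential models, with bounds that grow with the size of a state space derived from the information structure~\cite{altabaa}.

The closest results are subsampling theorems for dense constraint satisfaction and free games~\cite{ggr,alon,aim,bernasconi}. For constant alphabets, Bei and Wu~\cite{bei} recently obtained the sample size $O(\epsilon^{-2})$. In these problems each decision depends on a single sampled variable, which in our terms is a case of $D=1$. Qualitative sampling results for functions of overlapping sets of variables come from hypergraph limit theory~\cite{elek}. None of these works determines the rate as a function of the views.

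Several of our tools have earlier sources. Guessing a solution on a sample and extending it by best responses appears in~\cite{ggr,aim}. Bounding the complexity of a function class through short messages is the idea of~\cite{knr}. Our basic memory is a variant of the majority random access code~\cite{almo}. Its composition uses the row and column layout of the protocol in~\cite{aw}, together with decoding of polynomials along lines~\cite{bf}. Outputs are recombined as in the Multi Episode algorithm of~\cite{jacobs}.

\section{Problem definition and notation}
\label{sec:definition}

There are $n$ actors, each with action set $[k]=\{1,\ldots,k\}$, and a finite set $S$ of \emph{sources}. Source $s$ takes values in a finite set $X_s$. For $B\subseteq S$ we write $X_B=\prod_{s\in B}X_s$ and denote its elements by $x_B$. Actor $i$ has a view $V_i\subseteq S$, and it \emph{sees} the sources in $V_i$. The views are \emph{non-nested} if none is strictly contained in another. A \emph{policy} $\pi$ consists of arbitrary maps $\pi^i:X_{V_i}\to[k]$.

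Before each episode $t=1,\ldots,T$, an action selection rule chooses a policy $\pi_t$. A fresh context $x$ is drawn from an unknown product distribution $P=\prod_sP_s$, and actor $i$ applies $a^i=\pi_t^i(x_{V_i})$. It produces an output $o^i$ in a measurable space $O^i$. Given the actions, the outputs are independent of each other, of the context and of the past. The unknown law of $o^i$ depends only on $i$ and $a^i$. The reward is $r(x,a,o)\in[0,1]$ for a known measurable function $r$, and the rule then observes $x$ and $o$. For $S=\emptyset$ we recover the problem of~\cite{jacobs} with independent actors and bounded reward.

Let $\mu(x,a)$ be the mean reward given $x$ and $a$, and let $v(\pi)=\EE\,\mu(x,\pi(x))$. The cumulative regret is
\[
R(T)=T\max_\pi v(\pi)-\sum_{t=1}^T\EE\,v(\pi_t)\ .
\]
For fixed views and fixed $k$, define $R^*(T)=\sup\inf\sup R(T)$. The outer supremum is over the spaces and the objective, the infimum is over rules, and the inner supremum is over the unknown distributions.

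\paragraph{The overlap index}

For a set $G$ of actors, let $Gs=\{i\in G:s\in V_i\}$, and write $Gsy$ for $(Gs)y$. Put $d(G,s)=0$ if $Gs=G$. Otherwise put
\begin{equation}\label{eq:index}
d(G,s)=\max\Bigl(\{1\}\cup\bigl\{d(Gy,s)+d(Gs,y):\ y\in S,\ \emptyset\ne Gsy\ne Gy\ne G\bigr\}\Bigr)\ .
\end{equation}
This is a recursion on $|G|$, and its value depends on $s$ only through $Gs$. The \emph{overlap index} is $D=\max\{1,\max_s d([n],s)\}$. The definition gives
\begin{equation}\label{eq:key}
d(G,s)\ge d(Gy,s)+d(Gs,y)\qquad\text{whenever }\emptyset\ne Gsy\ne Gy\ ,
\end{equation}
since for $Gy=G$ the last term is zero.

For $\Sigma\subseteq S$, let $G_\Sigma=\{i:\Sigma\subseteq V_i\}$ and $d_\Sigma(s)=d(G_\Sigma,s)$. We abbreviate $\Sigma\cup\{s\}$ by $\Sigma+s$. The \emph{chain weight} of $B\subseteq S$ is
\[
c_\Sigma(B)=\max_{l\ge0,\ y_1,\ldots,y_l\in B}\ \sum_{j=1}^l d_{\Sigma+y_1+\cdots+y_{j-1}}(y_j)\ .
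\]

\begin{lemma}\label{lem:index}
The following statements hold.
\begin{enumerate}
\item[(a)] Both $d_\Sigma(s)$ and $c_\Sigma(B)$ are non-increasing in $\Sigma$. If $\Sigma\subseteq C$, then $c_\Sigma(B\cap C)+c_C(B)\le c_\Sigma(B)$.
\item[(b)] If $\Sigma\subseteq C$ and $\emptyset\ne G_{C+s}\ne G_C$, then $c_{\Sigma+s}(C)+d_C(s)\le d_\Sigma(s)$.
\item[(c)] If $i\in G_\Sigma$ and $s\notin V_i$, then $c_{\Sigma+s}(V_i)\le d_\Sigma(s)$.
\item[(d)] If $G_\Sigma,G_{\Sigma+y},G_{\Sigma+z}$ are distinct and $G_{\Sigma+y}\neq\emptyset$, then $c_\Sigma(\{y,z\})\ge d_\Sigma(y)+1$.
\end{enumerate}
\end{lemma}

\paragraph{Proof}
Note that $d(G,s)=1$ if $G\ne\emptyset$ and $Gs=\emptyset$.

(a) We show $d(Gy,s)\le d(G,s)$. If the left side is positive, then $Gs\ne G$ and the right side is at least $1$. This settles the case $Gsy=\emptyset$, and~\eqref{eq:key} settles the other. For the second claim, concatenate maximizing sequences and use monotonicity.

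(b) Apply~\eqref{eq:key} successively to the members of a sequence in $C$. Its condition holds at each step, since one actor sees $C$ and $s$, and another sees $C$ but not $s$. The term that remains at the end is at least $d_C(s)$ by (a).

(c) We may assume $G_{\Sigma+s}\ne\emptyset$. Given a sequence in $V_i$, take the longest prefix whose union $C$ with $\Sigma$ satisfies $G_{C+s}\ne\emptyset$. The next term of the sum, if there is one, equals $1$, and all later terms vanish. Since actor $i$ sees $C$ but not $s$, we have $d_C(s)\ge1$, and (b) gives the claim.

(d) We first show by induction on $|G|$ that
\begin{equation}\label{eq:nested}
\emptyset\ne Gy\subseteq Gz\quad\Longrightarrow\quad d(G,y)\le\max\{d(G,z),\,d(Gz,y)\}\ .
\end{equation}
This is clear if $Gz=G$, and otherwise it is clear if $d(G,y)\le1$. In the remaining case, $d(G,y)=d(Gw,y)+d(Gy,w)$ for a source $w$ allowed in~\eqref{eq:index}. By induction, the positive number $d(Gw,y)$ is at most $d(Gw,z)$ or at most $d(Gwz,y)$. In the first case, use $d(Gy,w)=d(Gzy,w)\le d(Gz,w)$ and~\eqref{eq:key} to bound the sum by $d(G,z)$. In the second case, \eqref{eq:key} for the set $Gz$ bounds it by $d(Gz,y)$.

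Now let $G=G_\Sigma$. If $Gy\not\subseteq Gz$, the sequence $y,z$ has weight at least $d(G,y)+1$. Otherwise the sequence $z,y$ has weight $d(G,z)+d(Gz,y)$. Both terms are at least $1$, so~\eqref{eq:nested} gives the claim. \done

\section{Lower regret bound}
\label{sec:lowerbound}

We construct objectives under which the actors who do not see a source have to store a long table indexed by its values. If the right table can only be learned entry by entry, regret accumulates for a long time.

Let $s\notin\Sigma$. Call the actors in $G_{\Sigma+s}$ \emph{readers} and the other actors in $G_\Sigma$ \emph{keepers}. Let $e$ be a uniform \emph{address} in $[M]$. Let $\omega$ be independent of $e$, with one independent finite component for each source outside $\Sigma+s$. A keeper strategy $f$ gives the action of each keeper as a function of the components it sees. A reader strategy $g$ may use $e$ as well.

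A \emph{memory} for $(\Sigma,s)$ of size $M$ and gap $\gamma\in(0,1]$ consists of such an $\omega$, finite action sets, and functions $\pen(e,\omega,a)\in[-1,1]$ and $\out(e,\omega,a)\in\FF_2$ with two properties.
\begin{itemize}
\item \emph{Completeness.} For every $\tau:[M]\to\FF_2$ there are $f,g$ with $\EE\,\pen=0$ and $\out=\tau(e)$ always.
\item \emph{Soundness.} For every $f$ there is a table $\tau_f(e,\omega)$ such that every $g$ satisfies $\EE\,\pen\ge\gamma\,\PP(\out\ne\tau_f(e,\omega))$.
\end{itemize}

\begin{lemma}\label{lem:memory}
Let the views be non-nested, let $G_{\Sigma+s}\ne\emptyset$, and let $d=d_\Sigma(s)\ge1$. There is a number $\kappa$, depending only on the views, with the following property. For every $\alpha>0$ and every power of two $M$, there is a memory for $(\Sigma,s)$ of size $M$ with at most $\kappa$ actions per actor and gap $\Omega(M^{-1/(2d)-\alpha})$. The implied constant depends only on $\alpha$ and the views.
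\end{lemma}

\paragraph{Proof}
We use induction on $|G_\Sigma|$. Actors and components that are not mentioned are trivial.

\emph{The case $d=1$.} Choose a keeper $i$ and a reader $i'$. Their views differ and are not nested, so there is a source in $V_i\setminus V_{i'}$. Its component is $(\zeta_1,\ldots,\zeta_M)$, with independent entries equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $\lambda_l=\EE|\zeta_1+\cdots+\zeta_l|$. For $l<M$,
\[
\lambda_{l+1}-\lambda_l=\tfrac12\,\PP(\zeta_1+\cdots+\zeta_l=0)=\tfrac12\tbinom{2l}{l}4^{-l}\ge\frac1{4\sqrt M}\ .
\]
Both actors have the actions $\pm1$, which we identify with $\FF_2$. Define
\[
\out=a^{i'},\qquad \pen=\tfrac12\bigl(\lambda_M/M-a^i\zeta_e\,a^{i'}\bigr)\ .
\]
For completeness, take $a^{i'}=\tau(e)$ and $a^i=\mathrm{sign}\sum_e\tau(e)\zeta_e$, where $\mathrm{sign}\,0=1$. For soundness, let $\phi_e=\EE[a^i\zeta_e]$ and $\tau_f(e)=\mathrm{sign}\,\phi_e$. Suppose that $g$ agrees with $\tau_f$ at $l$ addresses. These contribute at most $\lambda_l$ to $\sum_e\phi_eg(e)$, and the others contribute at most zero. Hence $\EE\,\pen\ge(\lambda_M-\lambda_l)/(2M)$, which gives the gap $1/(8\sqrt M)$.

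\emph{The construction for $d\ge2$.} Choose a maximizing $y$ in~\eqref{eq:index}, and put $d_1=d_{\Sigma+y}(s)\ge1$ and $d_2=d_{\Sigma+s}(y)$. If $d_2=0$, a memory for $(\Sigma+y,s)$ already serves for $(\Sigma,s)$. So let $d_2\ge1$.

Write $M=M_1M_2$, where $M_1$ is the largest power of two not exceeding $M^{d_1/d}$. Let $b=\lceil1/\alpha\rceil$ and $\ell=\lceil M_2^{1/b}\rceil$, and let $q$ be the least power of two with $q\ge2b\ell$. Choose a set $J$ of $M_2$ points in a product grid of side $\ell$ in $\FF_q^b$. Every map $J\to\FF_2$ extends to a polynomial over $\FF_q$ of total degree at most $b(\ell-1)\le q-2$. Such a polynomial sums to zero on every line. Composing it with an additive map $\FF_q\to\FF_2$ that fixes $1$, we obtain an extension $\FF_q^b\to\FF_2$ that sums to zero on every line.

By induction, take a memory $\mathcal M_1$ for $(\Sigma+y,s)$ of size $M_1$, and a memory $\mathcal M_2$ for $(\Sigma+s,y)$ with address set $\FF_q^b$. Let $\omega_1,\omega_2$ be their random vectors, and let $\gamma$ be the smaller of their gaps. The new address is $e=(u,j)\in[M_1]\times J$. Source $y$ carries a uniform point $p\in\FF_q^b$, and each remaining source carries its components of $\omega_1$ and $\omega_2$. Fix a generator $\theta$ of $\FF_q^*$, and put $p'=j+\theta(p-j)$. The orbits of the bijection $p\mapsto p'$ are $\{j\}$ and the lines through $j$ with $j$ removed. All of them have odd size.

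The actors of $G_\Sigma$ receive the following tasks.
\begin{itemize}
\item Those who see $y$ but not $s$ act as keepers of $\mathcal M_1$.
\item Those who see $s$ but not $y$ act as keepers of two copies of $\mathcal M_2$, called $v$ and $w$. Both copies use $\omega_2$.
\item Those who see both act as readers five times. They read $\mathcal M_1$ at $u$, with output $\hat z$. They read $v$ and $w$ at $p$ and at $p'$, with outputs $\hat v,\hat v',\hat w,\hat w'$.
\end{itemize}
An action is thus a tuple of at most five earlier actions, so the number of actions stays bounded independently of $M$ and $\alpha$. The \emph{check} is that $\hat v=\hat v'$ and $\hat v=\hat w+\hat w'+\hat z$. We set $\out=\hat v$ and
\[
\pen=\tfrac16\bigl(\text{sum of the five penalties}+\gamma\cdot\mathbf 1\{\text{the check fails}\}\bigr)\ .
\]

\emph{Completeness.} Extend each row $\tau(u,\cdot)$ to a function $z_u$ that sums to zero on lines. Given $p$, store the table $u\mapsto z_u(p)$ in $\mathcal M_1$. Given $e=(u,j)$, store the constant $\tau(e)$ in $v$. In $w$, store a solution of
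\[
w(p)+w(p')=\tau(e)+z_u(p)\qquad\text{for all }p\ .
\]
A solution exists because the right side sums to zero on every orbit. Each actor sees the variables that determine the tables it handles, and all five addresses are uniform. So the penalties have mean zero, the check passes, and $\out=\tau(e)$.

\emph{Soundness.} Fix the strategy $f$ of the actors who do not see $s$. For fixed $(p,\omega_2)$ it is a keeper strategy of $\mathcal M_1$, and so it yields a table $z^*(u,p)$. Here and below we suppress the dependence on $\omega_1,\omega_2$. Let $\tau_f(e,\omega)$ be the sum of $z^*(u,\cdot)$ over the orbit of $p$.

Now fix $g$. For fixed $(e,\omega_1)$, the keepers of $v$ and $w$, who do not see $p$, yield tables $v^*$ and $w^*$. Call $(e,p,\omega_1,\omega_2)$ \emph{bad} if the check fails or one of the five outputs differs from the entry of its table. Apply soundness of $\mathcal M_1$ given $(j,p,\omega_2)$, and soundness of $\mathcal M_2$ four times given $(e,\omega_1)$. This gives $\EE\,\pen\ge(\gamma/6)\,\PP(\text{bad})$.

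Suppose that no point of the orbit of $p$ is bad, with the other variables held fixed. Then $v^*$ is constant on the orbit. Summing the second equation of the check over the orbit cancels $w^*$. As the orbit has odd size, we get $\out=v^*(p)=\tau_f$. Therefore $\PP(\out\ne\tau_f)\le q\,\PP(\text{bad})$, and the new gap is $\gamma/(6q)$.

Finally, $q\le8bM_2^{1/b}$ and $M_2\le2M^{d_2/d}$. Hence $\gamma=\Omega(M^{-1/(2d)-\alpha})$ and $q=O(M^\alpha)$. Replacing $\alpha$ by $\alpha/2$ finishes the proof. \done

\begin{theorem}\label{thm:lower}
For non-nested views there is a $k_0$ such that $R^*(T)=\Omega(T^{1-1/(2D)-\alpha})$ for every $k\ge k_0$ and every $\alpha>0$.
\end{theorem}

\paragraph{Proof}
For $D=1$, the bound $\Omega(\sqrt T)$ for two Bernoulli arms applies~\cite{auer}. Otherwise choose $s$ with $d_\emptyset(s)=D$. Some actor sees $s$, since $D\ge2$. Take a memory for $(\emptyset,s)$ from Lemma~\ref{lem:memory}, of size $M\in[2T,4T)$ and gap $\gamma$. Put $k_0=\kappa$, and let surplus actions duplicate existing ones. Source $s$ takes values $(e,\sigma)\in[M]\times\FF_2$, the other sources carry $\omega$, and
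\[
r=\tfrac12-\tfrac14\bigl(\pen+\gamma\,\mathbf 1\{\out\ne\sigma\}\bigr)\in[0,1]\ .
\]
Draw a table $\tau$ uniformly, and let $P_s$ be the law of $(e,\tau(e))$ with $e$ uniform. By completeness, the optimal value is at least $\frac12$. By soundness, a policy whose keepers use $f$ loses at least
\[
\tfrac\gamma4\bigl(\PP(\out\ne\tau_f)+\PP(\out\ne\tau(e))\bigr)\ge\tfrac\gamma4\,\PP\bigl(\tau_f(e,\omega)\ne\tau(e)\bigr)\ .
\]
In each episode at least half of the addresses have not yet occurred. Given the past, their entries in $\tau$ are uniform and independent of $f$. Averaged over $\tau$, the regret is therefore at least $\gamma T/16$. \done

\section{Multi-bandit algorithm for local contexts}
\label{sec:upper}

In this section the views are arbitrary.

\paragraph{Algorithmic framework}

The main component is an optimization module. It receives a known payoff function $W(x,a)\in[0,1]$ and sample contexts, and it returns a near-optimal policy defined on all contexts. The action selection rule calls it with an optimistic estimate of $\mu$.

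The module is recursive: given the value of a source, the actors who see it face a smaller problem of the same kind. The sample size needed for that source depends on how much those actors must know about the other actors' policies. We therefore keep track of the entries of $W$ that are read and of the information that is passed on.

Fix $\epsilon\in(0,\frac12]$ and put $N=\epsilon^{-2}$. We write $\lesssim$ for an inequality up to a factor $O(\log^{O(1)}(1/\epsilon))$. All constants depend only on the views and on $k$.

For $U\subseteq[0,1]^M$ and independent uniform signs $\sigma_j$, let $\Rad(U)=\EE\sup_{u\in U}|\frac1M\sum_j\sigma_ju_j|$. We use three standard facts~\cite{wainwright}.
\begin{itemize}
\item \emph{Symmetrization.} The expected supremum deviation of an average of independent terms from its mean is at most twice the expected $\Rad$ of the set of their value vectors.
\item \emph{Finite classes.} $\Rad(U)\le\sqrt{2\log(2|U|)/M}$.
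\item \emph{Dudley's bound.} $\Rad(U)=O\bigl(\beta+M^{-1/2}(1+\int_\beta^1\sqrt{\log\mathcal P(\delta)}\,d\delta)\bigr)$ for $\beta\in(0,1]$. Here $\mathcal P(\delta)$ is the largest size of a $\delta$-separated subset of $U$ in root mean square distance.
\end{itemize}
If the vectors are averages over an auxiliary variable, then by Jensen's inequality it suffices to bound $\Rad$ for each fixed value of that variable.

\paragraph{Light circuits}

Call a set of sources \emph{closed} if it is an intersection of one or more views. If $C$ is closed and $y\notin C$, then $G_C\ne\emptyset$ and $G_{C+y}\ne G_C$. A set $\Xi\subseteq X_{S\setminus C}$ is \emph{$C$-sparse} if for every $B\subseteq S\setminus C$ its projection $\Xi|_B$ has $\lesssim N^{c_C(B)}$ elements. Lemma~\ref{lem:index}(a) gives $c_A(B\cap C)+c_C(B)\le c_{A\cap C}(B)$, and hence
\begin{equation}\label{eq:sparse}
\Xi\text{ is $A$-sparse and }\Xi'\text{ is $C$-sparse}\ \Longrightarrow\ \Xi|_{C\setminus A}\times\Xi'\text{ is $(A\cap C)$-sparse.}
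\end{equation}

Let $\Sigma$ be closed, and let $W:X_S\times[k]^{G_\Sigma}\to[0,1]$. A \emph{$\Sigma$-circuit} is a finite acyclic network of gates, together with a query set $\Xi_C\subseteq X_{S\setminus C}$ for every closed $C\supseteq\Sigma$. Each gate has a closed \emph{support} $C\supseteq\Sigma$, which contains the supports of its parents. It computes a symbol in $[k]$ as a fixed function of its parents and of the entries $W(x_C,\xi,\cdot)$ with $\xi\in\Xi_C$. Its value thus depends on the context only through $x_C$. Each actor $i\in G_\Sigma$ has an \emph{output gate} with support $V_i$, so that the circuit and $W$ define a policy for $G_\Sigma$.

A gate \emph{feeds} the source $y$ if $y$ lies in the support of one of its children but not in its own support. The circuit is \emph{light} if, for every $C$,
\begin{itemize}
\item the set $\Xi_C$ is $C$-sparse, and
\item for every $y\notin C$, the number of gates with support $C$ that feed $y$ is $\lesssim N^{d_C(y)}$.
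\end{itemize}

Partition $S\setminus\Sigma$ into \emph{classes} according to the set $G_{\Sigma+y}$. The number $d_\Sigma(y)\ge1$ is constant on a class $Y$, and we denote it by $d_\Sigma(Y)$. A class is \emph{seen} if its set of actors is nonempty. In that case let $\bar Y$ be the intersection of their views. It is closed and strictly contains $\Sigma$.

A \emph{$\Sigma$-measure} is a distribution $Q$ on $X_{S\setminus\Sigma}$ under which the classes are independent. The set $\bar Y\setminus\Sigma$ and all classes of $\bar Y$ are unions of classes of $\Sigma$. So under $Q$, the coordinates outside $\bar Y$ are independent of those inside, and their law is a $\bar Y$-measure. For fixed $W$ and $x_\Sigma$, the \emph{$Q$-value} of a policy for $G_\Sigma$ is its expected payoff under $Q$, and $\val(Q)$ is the largest $Q$-value.

\paragraph{Optimization module}

The following lemma constructs the module.

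\begin{lemma}\label{lem:module}
For every closed $\Sigma$ and every $\epsilon$, there is a randomized procedure that draws $\lesssim N^D$ samples from a $\Sigma$-measure $Q$. Without looking at $W$ or $x_\Sigma$, it returns a light $\Sigma$-circuit and a function $\hat v\in[0,1]$ of the entries $W(x_\Sigma,\xi,\cdot)$ with $\xi\in\Xi_\Sigma$. For all $Q$, $W$ and $x_\Sigma$, the policy of the circuit has expected $Q$-value at least $\val(Q)-\epsilon$, and $\EE|\hat v-\val(Q)|\le\epsilon$.
\end{lemma}

\paragraph{Proof}
Assume the lemma for all closed sets strictly containing $\Sigma$. If there is no seen class, this assumption is not used. It suffices to obtain errors $O(\epsilon)$, because $\epsilon$ can be rescaled. For the analysis, fix $W$ and $x_\Sigma$.

For a class $Y$, let $f$ range over the policies of the actors in $G_\Sigma$ who do not see $Y$. Let $W_f$ be $W$ with their actions substituted. Let $F_f(x_Y)$ be the largest conditional expected payoff that the remaining actors can obtain, given $f$ and $x_Y$. This function depends on the measure only through the classes other than $Y$.

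\medskip\noindent\emph{Step 1: sampling one class.}
We claim that there is a sample size $M_Y\lesssim N^{d_\Sigma(Y)}$ such that, for every $\Sigma$-measure, the empirical distribution $\hat Q_Y$ of $M_Y$ samples of $x_Y$ satisfies
\begin{equation}\label{eq:uc}
\EE\sup_f\bigl|\EE_{\hat Q_Y}F_f-\EE_{Q_Y}F_f\bigr|=O(\epsilon)\ .
\end{equation}
If $Y$ is not seen, symmetrize and use Jensen's inequality to fix all other coordinates. At most $k^n$ functions remain, and the finite class bound proves~\eqref{eq:uc}.

If $Y$ is seen, put $A=\bar Y$ and $d=d_\Sigma(Y)$. Then $F_f(x_Y)$ is an average, over the coordinates in $A\setminus(\Sigma\cup Y)$, of the optimal value of the problem for $G_A$ with payoff $W_f$ at $x_A$. Fix these coordinates and $M$ values of $x_Y$. Let $u_f\in[0,1]^M$ be the vector of the $M$ optimal values. We have to bound $\Rad(\{u_f\})$.

For $\delta\in(0,\frac12]$, run the procedure for $A$ at precision $\delta$ independently $O(\log(1/\delta))$ times, and take the median of the estimates. Its error exceeds $4\delta$ with probability at most $\delta^2$, so its mean squared error is at most $17\delta^2$. Use the same runs at all $M$ points to obtain a vector $\hat u_f$. For each $f$, it is within distance $6\delta$ of $u_f$ with probability at least $\frac12$.

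The policy $f$ does not depend on $x_Y$. Once the runs are fixed, $\hat u_f$ is therefore determined by the actions of each of its actors $i$ at $\delta^{-2c_A(V_i)}$ points, up to logarithmic factors. By Lemma~\ref{lem:index}(a) and (c), $c_A(V_i)\le d$. Given a $13\delta$-separated set of vectors $u_f$, some outcome of the runs is accurate for half of them, and these have distinct vectors $\hat u_f$. Hence $\log\mathcal P(13\delta)\lesssim\delta^{-2d}$ for $\delta\ge\epsilon$. With $\beta$ of order $\epsilon$, the integral in Dudley's bound is $\lesssim\epsilon^{1-d}$. This proves~\eqref{eq:uc}.

The procedure draws such a sample independently for each class, and puts $\hat Q=\prod_Y\hat Q_Y$. The optimal value equals $\max_f\EE F_f$. Replacing one class at a time, we obtain
\begin{equation}\label{eq:val}
\EE|\val(\hat Q)-\val(Q)|=O(\epsilon)\ .
\end{equation}

\medskip\noindent\emph{Step 2: relearning one class.}
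Suppose that we are given a light $\Sigma$-circuit, a seen class $Y$ and a $\Sigma$-measure $Q'$. Let $f$ be the current policy of the actors who do not see $Y$. To \emph{relearn} $Y$ under $Q'$, run the procedure for $\bar Y$ on fresh samples from $Q'$. Apply the resulting circuit to $W_f$, and give its policy to the actors who see $Y$. Conditionally on the past, the new policy has expected $Q'$-value at least
\begin{equation}\label{eq:relearn}
\EE_{Q'_Y}F_f-\epsilon\ .
\end{equation}

We show that the result is again computed by a light $\Sigma$-circuit for $W$. Of the old circuit, keep only the output gates for $f$ and their ancestors. A gate of the new $\bar Y$-circuit with support $A$ needs the actions of $f$ at $(x_A,\xi)$ for all $\xi$ in its query set $\Xi^{\rm new}_A$. For every such $A$, every kept gate with support $C$, and every $\zeta\in\Xi^{\rm new}_A|_{C\setminus A}$, add a \emph{copy} of the kept gate. The copy has the closed support $A\cap C$ and computes the value of the original at $(x_{A\cap C},\zeta)$. Its parents are the corresponding copies of the original's parents. The copies of output gates become parents of the new gates with support $A$.

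The queries of the copies form sparse sets by~\eqref{eq:sparse}, and a bounded union of sparse sets is sparse. Kept gates and gates of the $\bar Y$-circuit acquire no new children. It remains to count the copies that feed a source $y$, which necessarily lies in $A\setminus C$. There are two ways in which this happens.
\begin{itemize}
\item The original is the output gate of an actor $i$, so that $C=V_i$. The number of its copies is $\lesssim N^{c_A(V_i)}$. By Lemma~\ref{lem:index}(a) and (c),
\[
c_A(V_i)\le c_{(A\cap V_i)+y}(V_i)\le d_{A\cap V_i}(y)\ .
\]
\item The original feeds $y$. Then $\emptyset\ne G_{C+y}\ne G_C$, because all supports are closed. The number of such copies is $\lesssim N^{c_A(C)+d_C(y)}$. By Lemma~\ref{lem:index}(a) and (b),
\[
c_A(C)+d_C(y)\le c_{(A\cap C)+y}(C)+d_C(y)\le d_{A\cap C}(y)\ .
\]
\end{itemize}
There are boundedly many pairs $(A,C)$, so the circuit is light.

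\medskip\noindent\emph{Step 3: a family of candidates.}
Start with one parentless \emph{provisional} output gate for each actor. For the analysis, let these gates compute a policy that is optimal under $\hat Q$. Relearn every seen class once under $\hat Q$, treating copies of provisional gates as provisional. The wiring does not depend on what the provisional gates compute. By~\eqref{eq:relearn}, the expected loss in $\hat Q$-value is $O(\epsilon)$.

Immediately after $Y$ is relearned, no provisional gate has a support that meets $Y$. Indeed, each such gate is a kept gate or a copy of one. Later copies have no larger supports. In the end, therefore, all provisional gates have support $\Sigma$, and since $x_\Sigma$ is fixed, they are constants.

Replace the values of all gates with support $\Sigma$ by a free vector $h$. We obtain policies $\pi_h$ that can be evaluated without knowing an optimal policy. The best of them has expected loss $O(\epsilon)$ under $\hat Q$.

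\medskip\noindent\emph{Step 4: selecting a candidate with sparse queries.}
Give a seen class the weight $d_\Sigma(Y)$, and give the unseen class, if there is one, the weight $0$. List the classes as $Y_1,\ldots,Y_K$ in order of their weights $e_1\le\cdots\le e_K$.

Fix the coordinates in $Y_{j+1},\ldots,Y_K$, and consider $W(x,\pi_h(x))$ as a function of the first $j$ classes. This function is determined by the values of those gates whose support avoids $Y_1\cup\cdots\cup Y_j$ and which are output gates or feed a source in this union. No gate feeds an unseen source, and $d_C\le d_\Sigma$ for every support $C$. So as $h$ varies, at most $\exp(E_j)$ functions arise, for numbers $1\le E_1\le\cdots\le E_K$ with $E_j\lesssim N^{e_j}$.

Let $L_0=1$, and let $L_j$ be the least power of two with $L_j\ge NE_j$. Draw $Z_j(0),\ldots,Z_j(L_j-1)$ independently from $\hat Q_{Y_j}$, and form the test points
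\[
\xi^t=\bigl(Z_1(t\bmod L_1),\ldots,Z_K(t\bmod L_K)\bigr),\qquad 0\le t<L_K\ .
\]
Let $\psi_h^j$ be the conditional $\hat Q$-mean of $W(x,\pi_h(x))$ given the first $j$ classes, and put $U_j(h)=L_j^{-1}\sum_{t<L_j}\psi_h^j(\xi^t)$. Then $U_0(h)$ is the $\hat Q$-value of $\pi_h$, and $U_K(h)$ is its average payoff on the test points. Given $Z_1,\ldots,Z_{j-1}$, the terms of $U_j(h)$ are independent. Their average has mean $U_{j-1}(h)$, because $L_{j-1}$ divides $L_j$. Symmetrization, Jensen's inequality and the finite class bound give
\[
\EE\max_h|U_j(h)-U_{j-1}(h)|\le2\sqrt{2(E_j+1)/L_j}\le4\epsilon\ .
\]
Let $\hat h$ maximize $U_K$, and put $\hat v=U_K(\hat h)$. Then $\pi_{\hat h}$ has expected loss $O(\epsilon)$ under $\hat Q$. Together with~\eqref{eq:val}, we also get $\EE|\hat v-\val(Q)|=O(\epsilon)$.

The set $\Xi^{\rm test}$ of test points is $\Sigma$-sparse. To see this, let $B\subseteq S\setminus\Sigma$ be nonempty, and let $Y_j$ be the last class that it meets. The projection on $B$ has at most $L_j\lesssim N^{e_j+1}$ elements.
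\begin{itemize}
\item If $Y_j$ is unseen, then $c_\Sigma(B)\ge1=e_j+1$.
\item If $Y_j$ is seen and $B$ meets another class, then $c_\Sigma(B)\ge e_j+1$ by Lemma~\ref{lem:index}(d).
\item If $Y_j$ is seen and $B\subseteq Y_j$, the projection comes from the support of $\hat Q_{Y_j}$. So it has at most $M_{Y_j}\lesssim N^{e_j}\le N^{c_\Sigma(B)}$ elements.
\end{itemize}
Computing $U_K(h)$ for all $h$ requires $W(x_\Sigma,\cdot)$ only on $\Xi^{\rm test}$ and on the sets $\Xi^{\rm test}|_{C\setminus\Sigma}\times\Xi_C$. These are $\Sigma$-sparse by~\eqref{eq:sparse}. We add them to $\Xi_\Sigma$ and let the gates with support $\Sigma$ compute $\hat h$. This gives a light circuit without provisional gates.

\medskip\noindent\emph{Step 5: from $\hat Q$ to $Q$.}
For each class $Y$ in turn, replace $\hat Q_Y$ by $Q_Y$ in the current measure. If $Y$ is seen, relearn it under the new measure. Before this operation, the value of the policy is at most $\EE_{\hat Q_Y}F_f$. After it, the expected value is at least $\EE_{Q_Y}F_f-\epsilon$. The family $\{F_f\}$ is independent of the sample of $Y$. Hence~\eqref{eq:uc}, which is uniform in $f$, bounds the expected decrease by $O(\epsilon)$.

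By~\eqref{eq:val}, the final circuit has expected $Q$-value at least $\val(Q)-O(\epsilon)$. It is light by Step~2. Samples of $Q$ are drawn only in Step~1 and in the boundedly many recursive calls of Step~5. Since $d_\Sigma(Y)\le D$, there are $\lesssim N^D$ of them. \done

\medskip
Now take $\Sigma$ to be the intersection of all views, and average over $x_\Sigma$. For every payoff $W$, the module then uses $\lesssim\epsilon^{-2D}$ sample contexts to return a policy whose expected loss under $P$ is at most $\epsilon$.

\paragraph{Action selection rule}

Let $\eta=(\eta^i_j)$ count how often actor $i$ has applied action $j$, and let $\eta(a)=\min_i\eta^i_{a^i}$. Let $o^i_{j,l}$ be the $l$-th output of actor $i$ under action $j$. Recombining these outputs gives the estimates
\[
\hat\mu_L(x,a)=\frac1L\sum_{l=1}^Lr\bigl(x,a,(o^1_{a^1,l},\ldots,o^n_{a^n,l})\bigr)\ .
\]
With $\Lambda=\log(2k^nT)$, define
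\[
b_\eta(a)=\min\bigl\{1,\sqrt{\Lambda/\eta(a)}\bigr\},\qquad W_\eta(x,a)=\min\{1,\ \hat\mu_{\eta(a)}(x,a)+b_\eta(a)\}\ .
\]
Both are set to $1$ if $\eta(a)=0$.

Put $\delta=(T+1)^{-nk-1}$ and $I=\lceil\log_2(1/\delta)\rceil$. Before episode $t$, form $I+1$ disjoint batches of $\lfloor(t-1)/(I+1)\rfloor$ past contexts each. Run the module for $W_\eta$ on each of the first $I$ batches, at the best precision that the batch size allows. Play the resulting policy that has the highest average of $W_\eta$ on the last batch. While the batches are too small for the module, play any policy.

\begin{theorem}\label{thm:upper}
For all views and all $k$, this rule satisfies $R(T)=O(T^{1-1/(2D)}\log^{O(1)}T)$. The constants depend only on the views and on $k$.
\end{theorem}

\paragraph{Proof}
Generate all outputs $o^i_{j,l}$ in advance, independently of the contexts, and condition on them. For each fixed vector $\eta$, the payoff $W_\eta$ is then deterministic. By Markov's inequality, each run of the module has loss at most twice its precision with probability at least $\frac12$. Apply Hoeffding's inequality on the last batch. With probability at least $1-2\delta$, the selected policy has loss at most $\epsilon_t=O(t^{-1/(2D)}\log^{O(1)}T)$ for $W_\eta$. A union bound over the $(T+1)^{nk}$ vectors $\eta$ covers the actual counts. So the expected loss of $\pi_t$ for the current $W_\eta$ is at most $\epsilon_t+2/T$.

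Call a context $x$ \emph{good} if $|\hat\mu_L(x,a)-\mu(x,a)|\le\sqrt{\Lambda/L}$ for all $a$ and all $1\le L\le T$. By Hoeffding's inequality, a fixed $x$ fails to be good with probability at most $2k^nTe^{-2\Lambda}\le1/T$. Thus the expected $P$-mass of such contexts is at most $1/T$. On good contexts, $\mu\le W_\eta\le\mu+2b_\eta$ for every $\eta$. Writing $\eta_t$ and $a_t$ for the counts and the assignment of episode $t$, we obtain
\[
R(T)\le\sum_{t=1}^T\epsilon_t+4+2\,\EE\sum_{t=1}^Tb_{\eta_t}(a_t)\ .
\]
Finally, $b_\eta(a)\le\sum_i\min\{1,(\Lambda/\eta^i_{a^i})^{1/2}\}$. Summing separately for each actor and action bounds the last sum by $n(k+2\sqrt{\Lambda kT})$. \done

\medskip
Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{corollary}\label{cor:main}
For non-nested views and every $k\ge k_0$, Equation~\eqref{eq:main} holds.
\end{corollary}

\section{Examples from energy management}
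\label{sec:examples}

Statements about exact exponents in this section assume non-nested views and $k\ge k_0$.

\paragraph{Hierarchical networks}

Call the set of actors who see a source its \emph{audience}. Then $D=1$ if and only if any two audiences are disjoint or one contains the other. Under this condition, every $y$ allowed in~\eqref{eq:index} satisfies $Gs\subseteq Gy$. So $d(Gs,y)=0$, and induction gives $d\le1$. If the condition fails for $s$ and $y$, both terms in~\eqref{eq:key} are positive for $G=[n]$, and $D\ge2$.

A grid with a common weather signal, signals for substations and for their feeders, and private household signals thus has exponent $1/2$. Adding one price signal whose audience partially overlaps that of a feeder raises the exponent to at least $3/4$.

\paragraph{Ring networks}

Place more than $w$ sources on a ring, with one actor for each arc of $w$ consecutive sources. If $|\Sigma|\ge w-1$, no source is allowed in~\eqref{eq:index} for $G=G_\Sigma$, and so $d_\Sigma\le1$. Each level of the recursion at most doubles this bound, which gives $D\le2^{w-1}$. Conversely, apply~\eqref{eq:key} to an arc $\Sigma$ and its two neighbors $s,y$, for arcs of length $w-2$ down to $0$. The value doubles at each level. Hence $D=2^{w-1}$, and the exponent is $1-2^{-w}$.

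\paragraph{All values of the index occur}

Let every actor have a private source, so that the views are non-nested. Two actors and a further source seen by one of them give $D=1$. Suppose that a system with actor set $G$ has $D=d(G,y)=j$, where $y$ is seen by some actor and is not one of the designated private sources. Add a source $s$ seen by all of $G$, and add an actor who sees only $y$ and its private source. Call the new actor set $G'$. Then~\eqref{eq:key} gives $d(G',s)\ge j+1$.

In the recursion for $G'$, the only proper subset that contains the new actor together with old ones is $G'y$. By~\eqref{eq:index} and~\eqref{eq:key}, $d(G'y,z)\le\max\{1,d(Gy,z)\}$ for every $z$. So every sum in~\eqref{eq:index} for $G'$ is either bounded by a sum for $G$, and hence by $j$, or is at most $1+d(Gz,y)\le j+1$ for some $z$. The new index is exactly $j+1$, and it is attained at $s$. All exponents $1/2,3/4,5/6,\ldots$ therefore occur.

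\paragraph{Role of the assumptions}

Independence of the sources cannot be dropped. Suppose that an actor sees a uniform $e\in[2T]$ and has to guess a second source, which equals $\tau(e)$ for an unknown binary table $\tau$. Then the regret is linear.

Corollary~\ref{cor:main} also fails for some nested views. The views $\{s\},\{y\},\{s,y\}$ have $D=2$. However, the third actor can be eliminated from the optimization module by maximizing $W$ over its action, and this leaves $D=1$.

\section{Summary and open problems}

With independent context sources, decentralized policies for the Combinatorial Multi-Bandit Problem can be learned for every known bounded objective, at a rate that does not depend on the sizes of the context sets or output spaces. For non-nested views and sufficiently many actions, the optimal regret exponent is $1-1/(2D)$. The exploration of unknown outputs contributes only a square-root term. Any larger exponent is caused by the overlap of the views.

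For nested views we have only an upper bound, and the exact exponent remains open. It is also open whether two actions per actor suffice for the lower bound, and whether the factor $T^{o(1)}$ between our bounds can be removed. Applications with many consumers would need the dependence on the number of actors, as well as efficient optimization modules for specific objectives such as sustained load reduction.

\begin{thebibliography}{99}
\bibitem{aim} S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. \emph{CCC}, 2014.
\bibitem{aw} S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory}, 2009.
\bibitem{agarwal} A. Agarwal, R. Ghuge, V. Nagarajan, Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.
\bibitem{alon} N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.}, 2003.
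\bibitem{altabaa} A. Altabaa, Z. Yang. On the role of information structure in reinforcement learning for partially-observable sequential teams and games. arXiv:2403.00993.
\bibitem{almo} A. Ambainis, D. Leung, L. Man\v{c}inska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{bf} D. Beaver, J. Feigenbaum. Hiding instances in multioracle queries. \emph{STACS}, 1990.
\bibitem{bei} X. Bei, W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.
\bibitem{bernasconi} M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.
\bibitem{chen} W. Chen, W. Hu, F. Li, J. Li, Y. Liu, P. Lu. Combinatorial multi-armed bandit with general reward functions. \emph{NIPS}, 2016.
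\bibitem{elek} G. Elek, B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. \emph{Adv. Math.}, 2012.
\bibitem{ggr} O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem{guo} C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. \emph{COLT}, 2021.
\bibitem{harada} T. Harada, Y. Kawase, H. Sumita. Beyond monotonicity: stochastic online optimization under semi-bandit feedback. arXiv:2611.02739.
\bibitem{jacobs} T. Jacobs, M. Schmidt, S. Nicolas, A. Sch\"ulke. The Combinatorial Multi-Bandit Problem and its application to energy management. arXiv:2010.16269.
\bibitem{kjellqvist} O. Kjellqvist, A. Gattami. Learning team decisions. arXiv:2212.11567.
\bibitem{knr} I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
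\bibitem{pla} C. Pla, H. Richard, M. Abeille, V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
\bibitem{radner} R. Radner. Team decision problems. \emph{Ann. Math. Statist.}, 1962.
\bibitem{wainwright} M. J. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\end{thebibliography}

\end{document}
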